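\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\id}{\mathrm{id}}

\title{On the complexity of cache analysis:\\
one reduction for FIFO, PLRU and NMRU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cache analysis asks whether some path of a control-flow graph leaves a given
memory block inside the cache, or outside it. Monniaux and Touzeau proved that,
when the associativity is part of the input, both questions are NP-complete for
the LRU replacement policy and PSPACE-complete for FIFO, pseudo-RR, PLRU and
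NMRU, and that they are NP-complete for all five policies on acyclic graphs.

We give a simpler proof. The three simulations of a register machine in the
original are replaced by one graph, whose paths guess the successive contents
of a shift register. At most one extra access per shift makes the cache
remember a wrong guess. The proof handles empty and arbitrary initial caches
together. It thus also covers NMRU, under its usual reset rule, from an
arbitrary initial state, a case that Monniaux and Touzeau left open.
\end{abstract}

\section{Introduction}
A cache keeps a few memory blocks close to the processor. An access to one of
them is a \emph{hit}. Any other access is a \emph{miss} and loads the requested
block, at the expense of a block chosen by the \emph{replacement policy} if the
cache is full. Misses are slow, so tools that bound execution times try to
predict them. They do so far better for the LRU policy than for its common
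substitutes. Monniaux and Touzeau~\cite{MT} explained this gap by means of the
following problems.

\begin{definition}[Exist-Hit, Exist-Miss]
An instance consists of a directed multigraph whose edges are labeled by blocks
(the \emph{control-flow graph}), a start node, a final node, a block $a$, and
the number $N$ of cache lines (the \emph{associativity}) in unary. A
\emph{trace} is the sequence of labels along a path from the start node to the
final node. \emph{Exist-hit} asks whether some trace, applied to an empty
cache, leaves $a$ in the cache. \emph{Exist-miss} asks whether some trace
leaves $a$ out of it. In the variants with \emph{arbitrary initial state}, the
legal state from which the cache starts may be chosen along with the trace.
\end{definition}

Each policy is recalled in its own section. We prove the following.

\begin{theorem}\label{th:main}
With an empty or with an arbitrary initial state, exist-hit and exist-miss are
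\begin{itemize}
\item NP-complete on acyclic graphs for LRU, FIFO, pseudo-RR, PLRU and NMRU;
\item NP-complete on general graphs for LRU;
\item PSPACE-complete on general graphs for FIFO, pseudo-RR, PLRU and NMRU.
\end{itemize}
\end{theorem}

This is the main theorem of~\cite{MT}, together with the case of NMRU from an
arbitrary initial state. That case is left open in~\cite{MT}, and again in
Monniaux's extension to procedure calls~\cite{Monniaux}, which reuses the same
reductions.

\medskip
The difficulty lies in PSPACE-hardness. Monniaux and Touzeau simulate a Boolean
register machine three times, with different gadgets for guards and assignments
under FIFO, PLRU and NMRU. A path cannot be stopped when it makes a wrong
guess, so for each policy they also describe a family of damaged cache states
and check that no gadget leads out of it. For FIFO and NMRU this takes a long
chain of lemmas.

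We need neither the gadgets nor the families. Our traces list the guessed
contents of a shift register, newest entry first, as in
\[ abc \quad xab \quad yxa \quad zyx. \]
Caches turn out to check such a list almost unaided.
\begin{itemize}
\item A FIFO cache needs no extra access: its final state equals the last row
exactly when all the guesses were right.
\item For PLRU, we access one fixed block after each row. Right guesses stay in
one half of the cache, and the first wrong guess evicts a block from the other.
\item For NMRU, we do the same. A wrong guess drives the fixed block out of the
first line, and it never returns there.
\end{itemize}

Several ideas come from~\cite{MT}: letting errors do lasting damage that an
epilogue detects, viewing a FIFO cache as a delay line, the FIFO exist-hit
epilogue, the PLRU block whose eviction records an error, refreshing guessed
contents around a distinguished NMRU block, and the passage from FIFO to
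pseudo-RR. Eviction by sequences of distinct accesses was studied by Reineke et
al.~\cite{RGBW}, whose bounds are sharper than our Lemma~\ref{lem:flush}. The
rightward drift of a reloaded NMRU block serves to bound numbers of misses in
the work of Kahlen and Reineke~\cite[proof of Th.~5]{KR}, who build on Guan et
al.~\cite{Guan}. Our section on LRU only streamlines~\cite{MT,TMMR}.

The outside results we rely on do not concern caches. They are the NP-hardness
of CNF-SAT, Savitch's theorem that nondeterministic polynomial space equals
PSPACE, and Kozen's theorem~\cite{Kozen} that it is PSPACE-hard to decide
whether the deterministic finite automata in a given list accept a common word.

\section{LRU}\label{sec:LRU}
An LRU (least recently used) cache orders its blocks by time of last access and
retains the $N$ most recent ones.

\begin{theorem}\label{th:LRU}
For LRU, exist-hit and exist-miss are NP-complete, on acyclic and on general
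graphs, with an empty or an arbitrary initial state.
\end{theorem}

\begin{proof}
The final state depends only on the initial state and on the ordered list of
the last accesses to each block. Given a path in a graph $(V,E)$, keep the at
most $|E|$ steps that make these last accesses, and remove all cycles from the
stretches before and between them. The list is unchanged, and the path now has
length at most $(|E|+1)|V|$. We may therefore guess the path, and the initial
state if required (names of blocks that do not occur in the instance are
immaterial). Both problems are thus in NP.

For hardness, take a CNF formula with $\ell$ variables and add the clause
$x\lor\neg x$ for each variable $x$. Let $c$ be the resulting number of
clauses. Both graphs below are acyclic and begin with their only access to $a$.
Whatever the initial state, $a$ is then cached at the end if and only if fewer
than $N$ distinct blocks follow it.

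\emph{Exist-hit}, as in~\cite{TMMR}. The other blocks are the literals, and
$N=\ell+1$. For each clause in turn, the path accesses one of its literals. It
meets every variable, so $a$ survives exactly when the chosen literals form an
assignment, which then satisfies all clauses.

\emph{Exist-miss.} The other blocks are the clauses, and $N=c$. For each
variable in turn, the path chooses a value and accesses every clause that this
value satisfies. Then $a$ is evicted exactly when all clauses are satisfied.
\end{proof}

\section{Shift registers}\label{sec:shift}
This section builds the graph used for all the remaining policies.

\subsection{The source problem}
An instance of the \emph{common target problem} consists of a finite set $Q$, a
list $\Gamma$ of maps $Q\to Q$, and elements $q_1,\dots,q_k,\top$ of $Q$. It
asks whether some sequence of maps from $\Gamma$ sends every $q_i$ to $\top$.
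In the \emph{bounded} version, the length $\ell$ of the sequence is prescribed,
in unary.

\begin{lemma}\label{lem:source}
The common target problem is PSPACE-hard, and its bounded version is NP-hard.
\end{lemma}

\begin{proof}
Given deterministic automata with initial states $q_1,\dots,q_k$, let $Q$ be
the disjoint union of their state sets and of $\{\top,\bot\}$. Each input
letter gives a map, which fixes $\top$ and $\bot$. One more map sends $\top$
and the accepting states to $\top$, and all else to $\bot$. A sequence succeeds
if and only if it uses this map and the letters before its first use form a
word that all the automata accept. Kozen's theorem applies.

Given a CNF formula with $k$ clauses and $\ell$ variables, let $Q$ consist of
$\top$ and the pairs $(j,i)$ with $1\le j\le k$ and $1\le i\le\ell+1$, and let
$q_j=(j,1)$. For each truth value $b$ there is a map. It sends $(j,i)$, for
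$i\le\ell$, to $\top$ if giving the value $b$ to variable $i$ satisfies clause
$j$, and to $(j,i+1)$ otherwise. It fixes the other elements. The successful
sequences of length $\ell$ are the satisfying assignments.
\end{proof}

\subsection{Runs}
Fix an instance, and put $n=k+1$ and $m=k+2$. By repeating some $q_i$, we may
assume that $m$ is a power of two and $m\ge4$.

A \emph{row} is a word of length $n$. A \emph{shift} of the row
$x_1\dots x_n$ is any row of the form $x_0x_1\dots x_{n-1}$. For a map
$\gamma\colon Q\to Q$, consider the set of rows
\[ R_\gamma=\{\gamma(q)\,y\,q \mid q\in Q,\ y\in Q^{n-2}\}. \]

\begin{definition}
A \emph{round} for $\gamma\in\Gamma$ is a sequence of $k$ rows from $R_\gamma$
followed by two rows from $R_{\id}$. A \emph{run} is a sequence of rows
$u_0,\dots,u_T$ made of the row $u_0=q_1\dots q_k\top$, then any number of
rounds (exactly $\ell$ in the bounded version), then $m$ copies of the row
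$\top^n$. It is \emph{coherent} if $u_t$ is a shift of $u_{t-1}$ for all
$1\le t\le T$.
\end{definition}

\begin{lemma}\label{lem:runs}
The instance is positive if and only if it has a coherent run.
\end{lemma}

\begin{proof}
Call the first $k$ letters of a row its \emph{queue}. A row with queue
$x_1\dots x_k$ has exactly one shift in $R_\gamma$, namely
$\gamma(x_k)x_1\dots x_k$, whose queue is $\gamma(x_k)x_1\dots x_{k-1}$. So
there is exactly one coherent way to append a round for $\gamma$: its first $k$
rows apply $\gamma$ to each entry of the queue, and its last two rotate the
queue. The queue starts as $q_1\dots q_k$, and the closing rows can be appended
coherently if and only if it has become $\top^k$.
\end{proof}

We now turn letters into blocks. The letter $q$ in position $p$ of the word
$u_0u_1\dots u_T$ becomes the block $w_p=(q,\,p\bmod m)$, whose second
component is its \emph{stamp}. From here on, rows consist of blocks:
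$u_t=w_{tn+1}\dots w_{tn+n}$. Since $m=n+1$, and since $m$ divides $T$, the
following hold.
\begin{enumerate}
\item[(a)] Any $m$ consecutive blocks $w_p$ have distinct stamps. In
particular, the blocks of a row differ from each other, from the last block of
the previous row, and from the first block of the next.
\item[(b)] The row $u_t$ is a shift of $u_{t-1}$ if and only if $w_p=w_{p-m}$
at each position $p$ of $u_t$ except the first. These two blocks have equal
stamps, so stamping does not affect coherence.
\item[(c)] All runs have the same first row $u_0$ and the same last row $u_T$.
\end{enumerate}

\subsection{The reduction}
Given three words of blocks, a \emph{prologue} $P$, a \emph{separator} $s$ and
an \emph{epilogue} $X$, the \emph{trace of a run} is
\begin{equation}\label{eq:trace}
P\;\,u_1s\;\,u_2s\;\cdots\;u_Ts\;\,X .
\end{equation}

\begin{definition}
A \emph{hit test} for a policy is a choice of $N,P,s,X$ and a block $a$,
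computable from the instance in polynomial time, such that
\begin{itemize}
\item the trace of a coherent run, from the empty cache, leaves $a$ cached;
\item the trace of an incoherent run, from any legal state, leaves $a$ uncached.
\end{itemize}
A \emph{miss test} is defined by exchanging ``cached'' and ``uncached''.
\end{definition}

\begin{proposition}\label{prop:test}
If a policy among FIFO, pseudo-RR, PLRU and NMRU has a hit test, then its
exist-hit problem is NP-complete on acyclic graphs and PSPACE-complete on
general graphs, with an empty or an arbitrary initial state. The same holds for
miss tests and exist-miss.
\end{proposition}

\begin{proof}
Cache states have polynomial size and are updated in polynomial time. Guessing
the initial state if required, then the path edge by edge, gives membership in
NP for acyclic graphs and, by Savitch's theorem, in PSPACE for all graphs.

The set $R_\gamma$ is spelled by an acyclic graph with one branch for each
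$q\in Q$: an edge $\gamma(q)$, then $n-2$ free choices of a letter, then an
edge $q$. Chain $m$ such graphs to spell the rounds for $\gamma$, and put the
chains for all $\gamma\in\Gamma$ in parallel. Close the result into a loop or,
in the bounded version, chain $\ell$ copies of it. Append a path for the
closing rows. A round has $mn$ letters, so each edge is always used at the same
position modulo $m$ and can be stamped accordingly. Finally insert $P$ at the
start, $s$ after each row, and $X$ at the end.

This graph is built in polynomial time, is acyclic in the bounded version, and
its traces are exactly the words~\eqref{eq:trace}. Under either convention on
the initial state, the answer to the cache problem is positive if and only if a
coherent run exists. Lemmas~\ref{lem:source} and~\ref{lem:runs} conclude.
\end{proof}

It remains to give the tests. Their auxiliary blocks are all \emph{new}, that
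is, distinct from each other and from the stamped blocks. Let $Z$ be a word of
$2N(N+1)$ new blocks.

\begin{lemma}\label{lem:flush}
Suppose that, under some policy, $2N$ consecutive misses always leave the cache
full of blocks that they loaded. Then $Z$, from any state, leaves the cache
full of blocks of $Z$.
\end{lemma}

\begin{proof}
An access of $Z$ can hit only a block that was present initially, so at most
$N$ of them hit. Cut $Z$ into $N+1$ segments of length $2N$. One segment
consists of misses, and from its end onward the cache is full of blocks of $Z$.
\end{proof}

Consequently, after $Z$, the first access to any other block is a miss.

\section{FIFO}\label{sec:FIFO}
A FIFO (first-in, first-out) state is a word of at most $N$ distinct blocks,
which we write \emph{newest first}. A hit changes nothing. A miss prepends the
accessed block, and drops the last block if the cache was full.
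Lemma~\ref{lem:flush} applies.

\subsection{Fundamental property}
Take $N=n$ and the empty separator. Let $P$ be $Z$ followed by $u_0$ in reverse
order. Let $\sigma_0$ be the state after $P$, so that $\sigma_0=u_0$ whatever
the initial state. For $t\ge1$, let $\sigma_t$ be the state after $u_t$.

\begin{example}
Let $\sigma_0=abc$, and let $a'\ne a$ have the same stamp as $a$. Among the
rows $xa'b$, $yxa'$, $zyx$, only the first fails to be a shift. They lead to
the states $ba'x$, $a'xy$, $xyz$. The wrong block has left the cache, but the
order of the remaining blocks still reveals the error.
\end{example}

\begin{lemma}\label{lem:FIFO}
The run is coherent if and only if $\sigma_T=u_T$.
\end{lemma}

\begin{proof}
Suppose that $\sigma_{t-1}=u_{t-1}$ and that $u_t$ is a shift of $u_{t-1}$. The
first block of $u_t$ misses by~(a), which makes the state $u_t$. The other
blocks then hit. This proves one direction.

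For the other we go backward in time. Call $\sigma_t$ \emph{aligned} if it has
the same sequence of stamps as $u_t$. Suppose that $\sigma_t$ is aligned, with
$t\ge1$, and write $u_t=xy$ where $x$ is a single block. No access of $y$
missed: the last to do so would have loaded the newest block of $\sigma_t$,
which however has the stamp of $x$. The state was thus constant after the
access to $x$, so it contains every block of $u_t$. By alignment,
$\sigma_t=u_t$.

Let $z$ be the last block of $u_{t-1}$. It belongs to $\sigma_{t-1}$, because
it has just been accessed or because $t=1$. By~(a), it does not belong to
$\sigma_t=xy$. Hence $x$ missed and evicted it, so $\sigma_{t-1}=yz$. Since $y$
has the stamps of the first $n-1$ blocks of $u_{t-1}$, this state is aligned.

If $\sigma_T=u_T$, descending induction now gives $\sigma_t=u_t$ for all $t$.
The equalities $u_t=xy$ and $u_{t-1}=yz$ say that the run is coherent.
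\end{proof}

\subsection{Reduction to Exist-Hit and Exist-Miss}
\begin{theorem}\label{th:FIFO}
FIFO has a hit test and a miss test.
\end{theorem}

\begin{proof}
Write $u_T=v_1\dots v_n$, which by~(c) does not depend on the run. With new
blocks $f_i$, take $a=v_1$ and
\[ X=v_nf_1\;v_{n-1}f_2\;\cdots\;v_2f_{n-1}. \]
If $\sigma_T=u_T$, each $v_j$ in $X$ hits and is evicted by the next access.
The final state is $f_{n-1}\dots f_1v_1$.

Conversely, suppose that $v_1$, which $X$ does not access, is cached at the
end. It has survived the $n-1$ misses on the $f_i$. So it was first in
$\sigma_T$, and no other access of $X$ missed. For $j\ge2$, the block $v_j$
was therefore in $\sigma_T$ and survived $n-j$ misses, so it was among the
first $j$ blocks of $\sigma_T$. By induction on $j$, $\sigma_T=u_T$. By
Lemma~\ref{lem:FIFO}, we have a hit test.

For a miss test, append $v_1f_n$ to $X$. After a coherent run, $v_1$ is the
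oldest block, so it hits and $f_n$ evicts it. After an incoherent run, $v_1$ is
loaded anew and survives $f_n$.
\end{proof}

\subsection{Extension to pseudo-RR caches}\label{sec:RR}
A pseudo-RR (pseudo-round-robin) cache has several sets of $N$ lines. Each
block is assigned to one set, and the sets share a cyclic pointer to the next
line to replace. If all our blocks are assigned to the same set, any $N$ misses
overwrite that set, and from then on it is a full FIFO cache. The same two
tests therefore work. For the upper bounds, it suffices to store the pointer
and the sets that the instance mentions.

\section{PLRU}\label{sec:PLRU}
\subsection{PLRU caches}
In a PLRU (tree-based pseudo-LRU) cache, $N$ is a power of two and the lines
are the leaves of a complete binary tree. Every inner node has an arrow to one
of its children. The arrows lead from the root to one line, the \emph{victim}.
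A miss uses the leftmost empty line if there is one, and the victim otherwise.
Every access, hit or miss, then turns the arrows above the line it used away
from that line.

Each \emph{half}, meaning the subtree under a child of the root, is itself such
a tree. It has its own victim and sees only the accesses to its own lines. Call
an access \emph{regular} in a tree if it uses the victim of that tree. In a
full cache all misses are regular, and some hits are too.

\begin{lemma}\label{lem:regular}
In a tree with $K$ lines, none of them empty, consecutive regular accesses
alternate between the halves (if $K\ge2$) and go through all $K$ lines in a
fixed cyclic order. If they directly follow an access to a line $\lambda$, then
$\lambda$ comes $K$-th.
\end{lemma}

\begin{proof}
The case $K=1$ is trivial. For $K\ge2$, a regular access reverses the arrow at
the root and is regular in the half it enters. So the accesses alternate, and
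by induction they cycle through each half. After an access to $\lambda$, the
half containing $\lambda$ receives the accesses numbered $2,4,\dots,K$, and by
induction the last of these uses $\lambda$.
\end{proof}

Since $N$ misses fill the cache and $N$ more replace every line,
Lemma~\ref{lem:flush} applies.

\subsection{Reduction to Exist-Hit and Exist-Miss}
With new blocks $w_0,h_0,\dots,h_n$, take
\[ N=2m,\qquad s=h_n,\qquad P=Z\;\,h_0w_0\;h_1w_1\cdots h_nw_n\;\,h_n , \]
where $w_1\dots w_n=u_0$ as before. The $N$ accesses after $Z$ are misses. By
Lemma~\ref{lem:regular}, they put the $h_i$ in one half, $H$, and the $w_i$ in
the other, $W$. The victim of $H$ then holds $h_0$. As $h_n$ is the block last
used in $H$, accessing it again only turns the root toward $W$.

\begin{lemma}\label{lem:PLRU}
From any initial state, the following holds just before the epilogue. If the
run is coherent, $H$ still holds $h_0,\dots,h_n$. Otherwise $h_0$ is not cached.
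\end{lemma}

\begin{proof}
Consider the following statement about the moment before the access to $w_p$:
the blocks and arrows of $H$ are as $P$ left them, and the accesses to
$w_0,\dots,w_{p-1}$ were all regular accesses in $W$. It holds for $p=m$, the
first position of $u_1$. When it holds, Lemma~\ref{lem:regular} shows that $W$
contains $w_{p-m},\dots,w_{p-1}$, with $w_{p-m}$ in its victim. By~(a), $w_p$
hits if and only if $w_p=w_{p-m}$. There are three cases.
\begin{itemize}
\item If $w_p=w_{p-m}$, the hit is regular in $W$.
\item If $w_p\ne w_{p-m}$ and $p$ begins a row, the previous access was to
$h_n$. The root points to $W$, so the miss is regular in $W$.
\item If $w_p\ne w_{p-m}$ and $p$ does not begin a row, the previous access was
to $w_{p-1}$. The root points to $H$, so the miss evicts $h_0$.
\end{itemize}
The first two cases preserve the statement. By~(b), the third is reached if and
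only if the run is incoherent, and no row or separator reloads $h_0$.
\end{proof}

\begin{theorem}\label{th:PLRU}
PLRU has a hit test and a miss test.
\end{theorem}

\begin{proof}
For the hit test, take $a=h_0$ and the empty epilogue.

For the miss test, take $a=h_n$ and $X=h_0f_1\dots f_{N-2}$ with new blocks
$f_i$, and apply Lemma~\ref{lem:regular}. After a coherent run, $h_0$ hits in
$H$. Of the $N-2$ misses that follow, $m-1$ fall in $H$. They replace all its
blocks except $h_0$, so they evict $h_n$. After an incoherent run, $X$ consists
of $N-1$ misses that directly follow the last separator $h_n$, so $h_n$
survives.
\end{proof}

\section{NMRU}\label{sec:NMRU}
\subsection{NMRU caches}
An NMRU (not most recently used) cache has lines $1,\dots,N$, from left to
right. Some of its blocks, never $N$ of them, are \emph{marked}. A miss uses
the leftmost empty line if there is one, and otherwise replaces the leftmost
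unmarked block. Every access marks its block. If this makes $N$ blocks marked,
a \emph{reset} unmarks all the others.%
\footnote{This is the usual rule, see e.g.~\cite{KR}. The wording of~\cite{MT}
could also be read as causing a reset when an already marked block is accessed
while $N-1$ blocks are marked. Our result for the empty initial cache holds
under that reading too: the prologue below ends in the same state, and no later
access is to a marked block.}

A marked block stays in its line. The set $M$ of marked blocks evolves
independently of the positions: an access to $b$ turns it into $M\cup\{b\}$,
unless that set has $N$ elements. In that case the cache holds exactly those
elements, and $M$ becomes $\{b\}$.

\subsection{Reduction to Exist-Hit and Exist-Miss}
With a new block $d$, take
\[ N=n+2,\qquad s=d,\qquad P=d\,u_0\,d\,u_0 . \]
Let $B_t$ consist of $d$ and the blocks of $u_t$, so that $|B_t|=N-1$.

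From any initial state, $M=B_0$ after $P$. Indeed, if $M\not\subseteq B_0$ at
the start, the first copy of $du_0$ causes a reset, since otherwise at least
$N$ blocks would end up marked. In all cases, then, $M\subseteq B_0$ after the
first copy, and $M=B_0$ after the second. From the empty cache, moreover, $P$
puts $d$ in line~$1$.

\begin{lemma}\label{lem:NMRU}
From a state with $M=B_{t-1}$, the word $u_td$ leads to a state with $M=B_t$.
If $u_t$ is a shift of $u_{t-1}$, then $d$ stays in its line. Otherwise $d$
ends in a line other than line~$1$.
\end{lemma}

\begin{proof}
Let $x$ be the first block of $u_t$. By~(a), $x\notin B_{t-1}$, so $x$ causes a
reset. The cache then holds $B_{t-1}\cup\{x\}$, with only $x$ marked. The other
$n$ accesses mark the rest of $B_t$, without a reset.

If $u_t$ is a shift, these $n$ accesses all hit and nothing moves. Otherwise,
take the first position $p$ of $u_t$ after $x$ with $w_p\ne w_{p-m}$. The
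accesses between $x$ and $w_p$ hit, and $w_{p-m}$ is the only cached block with
the stamp of $w_p$. So $w_p$ misses. It takes the leftmost unmarked line, hence
line~$1$ now holds a marked block, whether or not it did before. That block
belongs to $u_t$, and it stays in line~$1$ through the access to $d$.
\end{proof}

\begin{theorem}\label{th:NMRU}
NMRU has a hit test and a miss test.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:NMRU}, $M=B_T$ just before the epilogue. At that point $d$ is
in line~$1$ if the run is coherent and the cache started empty, and $d$ is in
another line if the run is incoherent, whatever the initial state. To tell
these situations apart, take new blocks $f_i,g_i,z$ and
\[ X=f_0\;\;d\,f_1\dots f_n\;\;d\,g_1\dots g_n\;\;z . \]
The access to $f_0$ causes a reset and leaves exactly $B_T\cup\{f_0\}$ in the
cache, so $f_1,\dots,f_n,g_1,\dots,g_n,z$ will all miss. Next $d$ hits, and
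$f_1,\dots,f_n$ fill the $n$ unmarked lines from left to right. Thus $f_n$
causes a reset and is not in line~$1$. In the same way $d$ hits,
$g_1,\dots,g_n$ fill from left to right the lines not holding $d$ or $f_n$, and
$g_n$ causes a reset outside line~$1$.

So far $d$ has not moved. Line~$1$ holds $d$ if it did before $X$, and $g_1$
otherwise. It is unmarked, so $z$ overwrites it. In the first case $g_1$ ends
up cached and $d$ does not; in the second case the opposite holds. Hence
$a=g_1$ gives a hit test and $a=d$ gives a miss test.
\end{proof}

Theorem~\ref{th:main} now follows from Theorem~\ref{th:LRU} for LRU. For the
other policies, it follows from Proposition~\ref{prop:test} and the tests of
Theorems~\ref{th:FIFO}, \ref{th:PLRU} and~\ref{th:NMRU} and
Section~\ref{sec:RR}.

\section{Conclusion and future work}
An LRU cache depends on a trace only through the order of its last accesses,
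which is why short witnesses exist. FIFO, PLRU and NMRU caches can remember
indefinitely that one row in a list was not a shift of the previous one, and
this ability alone makes their analysis PSPACE-hard.

Like those of~\cite{MT}, our reductions need unbounded associativity and treat
all paths of the graph as feasible. The hardness half of
Proposition~\ref{prop:test} uses nothing about the policy beyond its test, so a
further policy can be treated by supplying a prologue, a separator and an
epilogue. It would be interesting to characterize the policies for which such
words exist.

\end{document}
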